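# A sharp quantitative hierarchy of quantum channel orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete signed lift implies complete measured-$\chi^2$ ordering of two quantum channels, and this order is now known to coincide with the completely less-noisy order. We determine how stable that equivalence is. For finite-dimensional channels of any size, an advantage $\delta$ in reference-assisted binary estimation forces an advantage of at least $\exp(-\pi^2/(4\sqrt\delta)-O(\delta^{-1/4}))$ in reference-assisted mutual information. The constant $\pi^2/4$ is optimal. The matching upper bound comes from a relaxation of signed lifts under which the relative-entropy order holds up to an exponentially small error. As an application, fix an antidegradable qubit channel with positive definite Choi matrix, or a depolarizing channel of any dimension at its antidegradability threshold. Every channel at small diamond distance $\delta$ from it has quantum and private capacity at most $e^{-c/\sqrt\delta}$, where $c>0$ depends on the fixed channel. For the qubit depolarizing channel with error probability $p\uparrow1/4$, the quantum capacity with symmetric side channels is $\exp(-\Theta((1-4p)^{-1/2}))$.

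## 1 Introduction

The private capacity of a channel $\mathcal N$, with receiver $B$ and environment $E$, is the regularized information advantage [1]
$$
P(\mathcal N)=\sup_{n\ge1}\frac1n\max_{\{p_u,\rho_u\}}\bigl[I(U:B^n)-I(U:E^n)\bigr].\tag{1.1}
$$
It bounds the quantum capacity $Q(\mathcal N)$ from above. Channel orders control (1.1) through a comparison on a single use with an arbitrary reference $R$. One calls $\mathcal M_{A\to E}$ completely less noisy than $\mathcal N_{A\to B}$ if $I(U:RE)\ge I(U:RB)$ for all ensembles on $RA$ [2].

Hirche connected this order to binary estimation and to the signed lifts of Zhu and Wang [3]. His hierarchy theorem [4, Theorem 3.2] contains the chain
$$
\text{complete signed lift}\ \Longrightarrow\ \mathcal M\succeq^{\rm c}_{\chi^2_{\rm m}}\mathcal N\ \Longrightarrow\ \mathcal M\succeq^{\rm c}_{D}\mathcal N\ \Longleftrightarrow\ \mathcal M\succeq^{\rm c}_{\rm ln}\mathcal N .\tag{1.2}
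$$
Iyer, Ghosal, Ahmed, Meiburg and Smith [5] then reversed the second implication. They deduced that every non-antidegradable qubit or depolarizing channel has positive quantum capacity $Q_{\rm ss}$ with symmetric side channels [6]. For depolarizing channels at distance $\delta$ from the threshold, they found that the side dimension needed for positive coherent information is of order $\delta^{-1/2}$. For independent bit and phase noise and for generalized amplitude damping, even $Q$ is positive up to the antidegradability threshold [7].

These results decide when an information advantage is nonzero. Bounding a capacity requires its size, which is the subject of the approximate orders of [2, 8]. Near antidegradability, the upper bounds known to us decay at best linearly in the distance. Examples are the cloning bound and its refinements for the depolarizing channel [9–11], and the bounds from approximate antidegradability [12].

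Here we make (1.2) quantitative, with optimal exponents. Let $\Delta_{\rm m}$, $\Delta_{\rm ln}$ and $\Delta_D$ be the largest reference-assisted advantages of $\mathcal N$ over $\mathcal M$ in binary mean-square estimation, mutual information and relative entropy. Theorem 3.2 shows that
$$
\inf\{\Delta_{\rm ln}:\Delta_{\rm m}\ge\delta\}=\exp\Bigl(-\frac{\pi^2}{4\sqrt\delta}+O(\delta^{-1/4})\Bigr)\qquad(\delta\downarrow0),\tag{1.3}
$$
where the infimum runs over all finite-dimensional channel pairs. In other words,
$$
\Delta_{\rm m}\le\frac{\pi^4/16+o(1)}{\ln^2(1/\Delta_{\rm ln})}\qquad(\Delta_{\rm ln}\to0)
$$
uniformly in the dimensions, and $\pi^4/16$ cannot be lowered. The equivalence of [5] is the case $\Delta_{\rm ln}=0$.

The upper bound in (1.3) extends the route from lifts to relative entropy. We allow the estimators of a signed lift an excess variance $\varepsilon$, provided that they have suitable conjugate observables of mean zero. For such an *$\varepsilon$-twisted lift* of weight $g$ (Definition 3.1), with $\varepsilon\le1/50$, we prove
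$$
\Delta_D\le g\exp\Bigl(26-\frac{\pi^2}{2\sqrt\varepsilon}\Bigr).\tag{1.4}
$$

This gives new capacity bounds. Let $\mathcal N_0$ be an antidegradable qubit channel with positive definite Choi matrix, or a depolarizing channel at its antidegradability threshold. There is $c>0$ such that
$$
Q(\mathcal N)\le P(\mathcal N)\le\exp\bigl(-c\,\|\mathcal N-\mathcal N_0\|_\diamond^{-1/2}\bigr)\tag{1.5}
$$
for all $\mathcal N$ near $\mathcal N_0$ (Theorems 5.2 and 5.3). Both capacities therefore vanish to infinite order at $\mathcal N_0$. For the assisted capacities of the qubit depolarizing channel, we also prove a lower bound of the same form.

Section 2 constructs a reference that converts an estimation advantage into mutual information. Section 3 proves the quantitative hierarchy. Section 4 derives the capacity bounds, Section 5 treats the examples, and Section 6 discusses what remains open. Two appendices contain the analytic lemmas and the qubit calculations.

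### 1.1 Notation and preliminaries

Systems are finite dimensional, and information is measured in nats. Identity maps on references are implicit, and $\Phi^\dagger$ is the Hilbert–Schmidt adjoint. We take $B$ to be the support of $\mathcal N(I)$. A qubit channel has qubit input and output. The Pauli matrices $I,\mathsf X,\mathsf Y,\mathsf Z$ are also written $\mathsf P_0,\dots,\mathsf P_3$. Our Fourier transform is $\hat\Psi(k)=\int\Psi(u)e^{-\mathrm iku}\,du$.

## 2 Quantum estimation

We first compare measured $\chi^2$ with a family of related quadratic forms. We then realize weighted averages of these forms as mutual informations.

### 2.1 Binary estimation

Encode a uniform bit $U\in\{\pm1\}$ in states $\tau\pm Z$. Work on the support of $\tau$, in an eigenbasis with eigenvalues $\tau_i$, and put
$$
q_x(\tau,Z)=\sum_{i,j}\frac{(1+x)|Z_{ij}|^2}{\tau_i+x\tau_j}\qquad(x>0).\tag{2.1}
$$
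These are the extremal monotone metrics. The value at $x=1$ is the measured $\chi^2$ divergence of a letter from the average. It determines the minimum mean-square error of estimating $U$ [4, Proposition 2.1]:
$$
q_1(\tau,Z)=1-\operatorname{MMSE}.\tag{2.2}
$$
Since $-\tau\preceq Z\preceq\tau$, we also have $Z\tau^{-1}Z\preceq\tau$. This limits how fast $q_x$ can grow away from $x=1$.

**Lemma 2.1 (Growth of the extremal metrics).** For all real $u$,
$$
q_1\le q_{e^u}\le\min\bigl\{1,\ q_1+\tfrac14\sinh^2(u/2)\bigr\}.
$$

*Proof.* Assume $a=q_1>0$, since otherwise $Z=0$. Put
$$
s=\tanh\frac u2,\qquad m_{ij}=\frac{2|Z_{ij}|^2}{\tau_i+\tau_j},\qquad y_{ij}=\frac{(\tau_i+\tau_j)^2}{4\tau_i\tau_j}\ge1 .
$$
Symmetrizing (2.1) in $i,j$ gives
$$
q_{e^u}=\sum_{i,j}m_{ij}\,\frac{y_{ij}}{(1-s^2)y_{ij}+s^2}.
$$
The fraction is increasing and concave in $y_{ij}$, and it equals one at $y_{ij}=1$. This proves the lower bound. Moreover, $\sum m_{ij}=a$ and $\sum m_{ij}y_{ij}=\operatorname{Tr}Z\tau^{-1}Z\le1$. Jensen's inequality gives $q_{e^u}\le a/(1-(1-a)s^2)$. The right side is at most one, and it exceeds $a$ by at most $a(1-a)s^2/(1-s^2)\le\frac14\sinh^2(u/2)$. ∎

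### 2.2 A reference that acts as a filter

The idea of using a reference to concentrate an average of the $q_x$ near $x=1$ appears in [5]. Our construction has errors that are proportional to the average itself. This matters because the average will be exponentially small.

**Proposition 2.2 (Filter realization).** Let $\sigma\pm X$ be states on a system $S$. Let $\lambda_1,\dots,\lambda_m>0$, and let $c_j$ be real with $\sum_j|c_j|\le\eta\le1/4$. Set
$$
f(x)=\sum_j\frac{c_j\lambda_j}{\lambda_j+x},\qquad\mathcal Z=2+\sum_j\lambda_j .
$$
There are an equiprobable binary ensemble on $R'S$, with $\dim R'=m+2$, and a number $\kappa$, such that every channel $\Phi:S\to S'$ satisfies
$$
J_\Phi\le\mathcal Z\,I(U:R'S')-\kappa\le\frac{J_\Phi}{1-2\eta},\qquad
J_\Phi=\int_{\mathbb R}\frac{f(e^u)^2\,q_{e^u}(\Phi\sigma,\Phi X)}{4\cosh^2(u/2)}\,du .\tag{2.3}
$$

*Proof.* Put $\Lambda=\operatorname{diag}(\lambda_j)$, $y_j=\sqrt{|c_j|\lambda_j}$ and $w_j=\operatorname{sgn}(c_j)y_j$. On $R'=\mathbb C\oplus\mathbb C^m\oplus\mathbb C$, define
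$$
\rho_h=\frac1{\mathcal Z}\begin{pmatrix}\sigma&w^{\mathsf T}\otimes X&0\\ w\otimes X&\Lambda\otimes\sigma&h\,y\otimes\sigma\\0&h\,y^{\mathsf T}\otimes\sigma&\sigma\end{pmatrix},\qquad h\in\{0,\pm1\}.
$$
After normalization by the diagonal blocks, each off-diagonal block has norm at most $\sqrt\eta\le1/2$. Hence $\rho_h$ is a state. The letters are $\rho_{\pm1}$. They have average $\rho_0$ and differ by a unitary on $R'$.

Write $\tau=\Phi\sigma$, $Z=\Phi X$ and $T_h=\mathcal Z\,\Phi(\rho_h)$, restricted to the support of $\tau$. The matrices $T_0,T_1$ have equal size and trace. Integrating $\ln(t+z)$ over $z$ for each eigenvalue $t$ therefore gives
$$
\mathcal Z\,I(U:R'S')=\int_0^\infty\bigl[\ln\det(T_0+z)-\ln\det(T_1+z)\bigr]\,dz .\tag{2.4}
$$
Eliminate the middle block of $T_1+z$. The Schur complement has off-diagonal block $-Zf(z\tau^{-1})$ and diagonal blocks
$$
A_z=\tau+z-\sum_jw_j^2\,Z(\lambda_j\tau+z)^{-1}Z,\qquad B_z=\tau+z-\sum_jy_j^2\,\tau^2(\lambda_j\tau+z)^{-1}.
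$$
For $T_0+z$, the Schur complement is $A_z\oplus(\tau+z)$. The integrand in (2.4) is thus
$$
\bigl[\ln\det(\tau+z)-\ln\det B_z\bigr]-\ln\det(I-C_z^\dagger C_z),\qquad C_z=A_z^{-1/2}Zf(z\tau^{-1})B_z^{-1/2}.
$$
The bracket equals $\sum_i\psi(z/\tau_i)$, where
$$
\psi(x)=-\ln\Bigl(1-\frac1{1+x}\sum_j\frac{y_j^2}{\lambda_j+x}\Bigr).
$$
Since $\sum_i\tau_i=1$, its integral is $\kappa=\int_0^\infty\psi<\infty$, which does not depend on $\Phi$.

Both $A_z$ and $B_z$ lie between $(1-\eta)(\tau+z)$ and $\tau+z$. Also $|f|\le\eta$, so $\|C_z\|\le\eta/(1-\eta)$. Let
$$
I_z=\bigl\|(\tau+z)^{-1/2}Zf(z\tau^{-1})(\tau+z)^{-1/2}\bigr\|_2^2=\sum_{i,j}\frac{|Z_{ij}|^2f(z/\tau_j)^2}{(\tau_i+z)(\tau_j+z)} .
$$
Then
$$
I_z\le\|C_z\|_2^2\le-\ln\det(I-C_z^\dagger C_z)\le\frac{\|C_z\|_2^2}{1-\|C_z\|^2}\le\frac{I_z}{(1-\eta)^2-\eta^2}.
$$
Substituting $z=\tau_je^u$ in each term shows that $\int_0^\infty I_z\,dz=J_\Phi$. ∎

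We use the filter to approximate a band-limited profile. For $L\ge1$, let
$$
\varphi_L(u)=\frac1{\sqrt{2\pi L}}\int_{-L}^L\cos\frac{\pi k}{2L}\,e^{\mathrm iku}\,dk,\qquad F_L(u)=\cosh(u/2)\,e^{-u^2/2}\varphi_L(u).
$$
Both functions are real on the real line, and $|F_L|\le\sqrt L$ there. Plancherel's theorem gives
$$
\int\varphi_L^2\,du=1,\qquad\int u^2\varphi_L^2\,du=\frac{\pi^2}{4L^2}.\tag{2.5}
$$
The following lemma, proved in Appendix A.1, bounds the cost of this profile.

**Lemma 2.3 (Rational approximation).** There are $m=O(L^{3/2})$ numbers $0<\lambda_j\le e^{5\sqrt L}$ and real coefficients $\tilde c_j$ with
$$
\sum_j|\tilde c_j|=O(\sqrt L\,e^{\pi L}),\qquad\sup_{u\in\mathbb R}\Bigl|\sum_j\frac{\tilde c_j\lambda_j}{\lambda_j+e^u}-F_L(u)\Bigr|=O(e^{-L}).
$$
The implied constants are absolute.

## 3 Quantum channel orders

We define the approximate orders and state the hierarchy, and then prove its two bounds.

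### 3.1 Definitions and hierarchy

For channels $\mathcal M_{A\to E}$ and $\mathcal N_{A\to B}$, define
$$
\begin{aligned}
\Delta_{\rm m}(\mathcal M,\mathcal N)&=\sup\,[\operatorname{MMSE}(U|RE)-\operatorname{MMSE}(U|RB)],\\
\Delta_{\rm ln}(\mathcal M,\mathcal N)&=\sup\,[I(U:RB)-I(U:RE)],\\
\Delta_D(\mathcal M,\mathcal N)&=\sup\,[D(\mathcal N\rho\|\mathcal N\sigma)-D(\mathcal M\rho\|\mathcal M\sigma)].
\end{aligned}\tag{3.1}
$$
Each supremum includes all finite references $R$. The inputs on $RA$ are, respectively, equiprobable binary ensembles, finite ensembles, and pairs of faithful states. Each quantity vanishes exactly when the corresponding order in (1.2) holds. Mutual information is continuous and is an average of relative entropies, so $\Delta_{\rm ln}\le\Delta_D$.

Fix a unital $*$-algebra $\mathfrak B\subseteq\mathcal L(B)$ containing all outputs of $\mathcal N$, with Hermitian basis $I,F_1,\dots,F_n$. Square brackets below denote $n\times n$ block matrices with entries in $\mathcal L(A)$. The noise covariance of $\mathcal N$ is
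$$
\operatorname{Cov}_{\mathcal N}=\bigl[\mathcal N^\dagger(F_jF_l)-\mathcal N^\dagger(F_j)\mathcal N^\dagger(F_l)\bigr]\succeq0 .
$$

**Definition 3.1 (Twisted lift).** An *$\varepsilon$-twisted lift of weight $g$* of $\mathcal N$ through $\mathcal M$ consists of Hermitian operators $H_j,K_j$ on $E$ and a block matrix $0\preceq\Gamma\preceq g\operatorname{Cov}_{\mathcal N}$ such that
$$
\mathcal M^\dagger(H_j)=\mathcal N^\dagger(F_j),\qquad\mathcal M^\dagger(K_j)=0,\tag{3.2}
$$
$$
\begin{pmatrix}[\mathcal M^\dagger(H_jH_l)-\mathcal N^\dagger(F_jF_l)]&[\mathrm i\,\mathcal M^\dagger(H_jK_l)]\\ [-\mathrm i\,\mathcal M^\dagger(K_jH_l)]&[\mathcal M^\dagger(K_jK_l)]\end{pmatrix}\preceq\begin{pmatrix}\varepsilon\Gamma&-\Gamma\\-\Gamma&\Gamma\end{pmatrix}.\tag{3.3}
$$

For $\mathfrak B=\mathcal L(B)$, $K_j=0$ and $\Gamma=0$, this is the certificate of [3] that $F_j\mapsto H_j$ defines a complete signed lift. In general, the $H_j$ may have excess variance $\varepsilon\Gamma$. The $K_j$ have mean zero on every input and play the role of variables conjugate to the $H_j$.

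The next theorem is our main result.

**Theorem 3.2 (Quantitative hierarchy of channel orders).**

(a) There is an absolute constant $C$ such that every channel pair with $\Delta_{\rm m}\ge\delta>0$ satisfies
$$
\Delta_D\ge\Delta_{\rm ln}\ge\exp\Bigl(-\frac{\pi^2}{4\sqrt\delta}-C\delta^{-1/4}\Bigr).
$$

(b) If $\mathcal N$ has an $\varepsilon$-twisted lift of weight $g$ through $\mathcal M$, with $0<\varepsilon\le1/50$, then
$$
\Delta_{\rm ln}\le\Delta_D\le g\exp\Bigl(26-\frac{\pi^2}{2\sqrt\varepsilon}\Bigr).
$$

(c) For each $0<\delta\le1/200$, there is a pair of qubit channels that has $\Delta_{\rm m}\ge\delta$ and a $4\delta$-twisted lift of weight $2$. For this pair, $\Delta_D\le\exp(27-\pi^2/(4\sqrt\delta))$. Hence the constants $\pi^2/4$ in (a) and $\pi^2/2$ in (b) are both optimal.

Parts (a) and (b) are proved in the next two subsections. The pair in (c) is Example 5.1.

### 3.2 From estimation to mutual information

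*Proof of Theorem 3.2(a).* It suffices to treat $\delta$ below an absolute constant, since larger values are covered by increasing $C$. The bound is continuous in $\delta$, so we may assume that some encoding $\sigma\pm X$ on $S=RA$ has MMSE advantage at least $\delta$. Put $\eta=\delta^2/4$ and
$$
\omega(u)=q_{e^u}(\mathcal N\sigma,\mathcal NX)-\frac{q_{e^u}(\mathcal M\sigma,\mathcal MX)}{1-2\eta}.
$$
By (2.2), Lemma 2.1 and $(1-2\eta)^{-1}\le1+4\eta$,
$$
|\omega(u)|\le2,\qquad\omega(u)\ge\delta-\delta^2-\tfrac14\sinh^2(u/2).
$$
Choose
$$
L=\frac\pi8\sqrt{\frac{1+16\delta}{\delta(1-2\delta)}}=\frac{\pi}{8\sqrt\delta}+O(\sqrt\delta).
$$
We have $e^{-u^2}\ge1-u^2$ and $e^{-u^2}\sinh^2(u/2)\le u^2/4$. Together with (2.5), these give
$$
\int\frac{F_L(u)^2\,\omega(u)}{4\cosh^2(u/2)}\,du\ge\frac14\Bigl[\delta-\delta^2-\Bigl(\delta+\frac1{16}\Bigr)\frac{\pi^2}{4L^2}\Bigr]=\frac{\delta^2}4 .
$$
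The weight $1/(4\cosh^2(u/2))$ is a probability density. Replacing $F_L$ by the approximation of Lemma 2.3 therefore changes the integral by $O(\sqrt L\,e^{-L})$. For small $\delta$, the result is at least $\delta^2/8$.

Apply Proposition 2.2 with $c_j=\eta\tilde c_j/\sum_l|\tilde c_l|$. Here $\mathcal Z=e^{O(\sqrt L)}$, and $\kappa$ cancels between the two channels. We obtain
$$
I(U:R'RB)-I(U:R'RE)\ge\frac1{\mathcal Z}\cdot\frac{\eta^2}{(\sum_l|\tilde c_l|)^2}\cdot\frac{\delta^2}8\ge e^{-2\pi L-O(\sqrt L)} .
$$
Since $2\pi L=\pi^2/(4\sqrt\delta)+O(1)$, this proves (a). ∎

### 3.3 From twisted lifts to relative entropy

For states with equal supports, we use the Kosaki-type formula [13]
$$
\begin{aligned}
D(\rho\|\sigma)&=\int_0^\infty\Bigl[\phi_x(\rho,\sigma)-\frac1{1+x}\Bigr]dx,\\
\phi_x(\rho,\sigma)&=\max_Y\bigl\{2\operatorname{Re}\operatorname{Tr}\rho Y-\operatorname{Tr}\sigma YY^\dagger-x\operatorname{Tr}\rho Y^\dagger Y\bigr\}.
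\end{aligned}\tag{3.4}
$$
The score $Y$ need not be Hermitian. For spectral decompositions $\sigma=\sum_ssP_s$ and $\rho=\sum_rrQ_r$ on the support, the maximum is attained at
$$
Y_x=\sum_{s,r}\frac{P_sQ_r}{s/r+x}.\tag{3.5}
$$
Substituting (3.5) and integrating verifies the first line of (3.4).

The proof has two ingredients. The twist lets $\mathcal M$ beat $\mathcal N$ on each component of $Y_x$, except in a window of width of order $\sqrt\varepsilon$ in $\ln x$. The Fourier transform of $Y_x$ in $\ln x$ decays exponentially, so no appreciable component can concentrate in such a window. Passing from resolvents to the unitaries $\sigma^{-\mathrm ik}\rho^{\mathrm ik}$ is familiar from Petz's work on sufficiency [14]. The uncertainty estimate we need is proved in Appendix A.2.

**Lemma 3.3 (Uncertainty estimate).** Let $0<\varepsilon\le1/50$, and let $\beta\in L^2(\mathbb R)$ be real with $\beta(k)^2\le2g\pi^2/\sinh^2(\pi k)$. Then
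$$
\frac1{2\pi}\int\Bigl[\varepsilon\beta(k)^2-\frac{(\beta(k)-\beta(k-2))^2}{16}\Bigr]dk\le g\exp\Bigl(26-\frac{\pi^2}{2\sqrt\varepsilon}\Bigr).
$$

*Proof of Theorem 3.2(b).* Fix faithful states $\rho,\sigma$ on $RA$, and write $\tilde\rho=\mathcal N\rho$ and $\tilde\sigma=\mathcal N\sigma$.

*Comparing scores.* Expand $Y\in\mathcal L(R)\otimes\mathfrak B$ as $Y=C_0\otimes I+\sum_jC_j\otimes F_j$, and call $C=(C_1,\dots,C_n)$ its coefficient tuple. On such tuples, define two positive semidefinite Hermitian forms:
$$
\langle C,C'\rangle_\rho=\sum_{j,l}\operatorname{Tr}\rho\,(C_j^\dagger C_l'\otimes\Gamma_{jl}),\qquad\langle C,C'\rangle_\sigma=\sum_{j,l}\operatorname{Tr}\sigma\,(C_j'C_l^\dagger\otimes\Gamma_{jl}).
$$
Replacing $\Gamma$ by $\operatorname{Cov}_{\mathcal N}$ in $\|C\|_\rho^2$ gives $\operatorname{Tr}\tilde\rho\,Y^\dagger Y-\operatorname{Tr}\rho\,\mathcal N^\dagger(Y)^\dagger\mathcal N^\dagger(Y)$. The same computation applies to $\sigma$ and $Y^\dagger$. Since $\Gamma\preceq g\operatorname{Cov}_{\mathcal N}$,
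$$
\|C\|_\rho^2\le g\operatorname{Tr}\tilde\rho\,Y^\dagger Y,\qquad\|C\|_\sigma^2\le g\operatorname{Tr}\tilde\sigma\,YY^\dagger.\tag{3.6}
$$
For any second tuple $C'$, consider the score on $RE$ given by
$$
Y'=C_0\otimes I+\sum_j\bigl(C_j\otimes H_j+\mathrm i\,C_j'\otimes K_j\bigr).
$$
By (3.2), it has the same mean as $Y$, and all second-moment terms containing $C_0$ agree. Applying (3.3) to $Y'$ and to $Y'^\dagger$ gives
$$
\begin{aligned}
\operatorname{Tr}\mathcal M(\rho)Y'^\dagger Y'-\operatorname{Tr}\tilde\rho\,Y^\dagger Y&\le\varepsilon\|C\|_\rho^2-2\operatorname{Re}\langle C,C'\rangle_\rho+\|C'\|_\rho^2,\\
\operatorname{Tr}\mathcal M(\sigma)Y'Y'^\dagger-\operatorname{Tr}\tilde\sigma\,YY^\dagger&\le\varepsilon\|C\|_\sigma^2+2\operatorname{Re}\langle C,C'\rangle_\sigma+\|C'\|_\sigma^2 .
\end{aligned}\tag{3.7}
$$

Two positive semidefinite forms can be diagonalized simultaneously. Choose linear coordinates $z_m$ of $C$ such that $\|C\|_\rho^2=\sum_mr_m|z_m|^2$ and $\|C\|_\sigma^2=\sum_ms_m|z_m|^2$. Indices with $r_m=s_m=0$ can be ignored. Let $Y_x$ be the maximizer (3.5) for $(\tilde\rho,\tilde\sigma)$. It lies in $\mathcal L(R)\otimes\mathfrak B$, and we denote its coordinates by $z_m(x)$. Give $C'$ the coordinates $-\theta_mz_m(x)$, where
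$$
\theta_m=\frac{s_m-xr_m}{s_m+xr_m}.
$$
Using $Y'$ as a trial score in (3.4), we get from (3.7)
$$
\phi_x(\tilde\rho,\tilde\sigma)-\phi_x(\mathcal M\rho,\mathcal M\sigma)\le\sum_m(s_m+xr_m)|z_m(x)|^2(\varepsilon-\theta_m^2).
$$
Set $x=e^u$ and $\Psi_m(u)=\bigl(e^{u/2}\sqrt{s_m},\ e^u\sqrt{r_m}\bigr)z_m(e^u)\in\mathbb C^2$. Integration gives
$$
D(\tilde\rho\|\tilde\sigma)-D(\mathcal M\rho\|\mathcal M\sigma)\le\sum_m\int(\varepsilon-\theta_m^2)\|\Psi_m(u)\|^2\,du .\tag{3.8}
$$

*Fourier decay.* Multiples of the identity have coefficient tuple zero. The two components of $\Psi_m$ are therefore coordinates of
$$
e^{u/2}Y_{e^u}\qquad\text{and}\qquad e^uY_{e^u}-\frac{e^u}{1+e^u}I,
$$
multiplied by $\sqrt{s_m}$ and $\sqrt{r_m}$. Both functions decay exponentially as $u\to\pm\infty$. Apply (3.5) and $\int_0^\infty x^{\zeta-1}(a+x)^{-1}dx=\pi a^{\zeta-1}/\sin\pi\zeta$ for $0<\operatorname{Re}\zeta<1$. For the difference of two such integrals, the formula extends analytically to $\operatorname{Re}\zeta=1$. The two Fourier transforms are
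$$
\frac{\pi}{\cosh\pi k}\,\tilde\sigma^{-1/2-\mathrm ik}\tilde\rho^{1/2+\mathrm ik}\qquad\text{and}\qquad\frac{\pi}{\mathrm i\sinh\pi k}\bigl(\tilde\sigma^{-\mathrm ik}\tilde\rho^{\mathrm ik}-I\bigr).
$$
The operator $Y=\tilde\sigma^{-1/2-\mathrm ik}\tilde\rho^{1/2+\mathrm ik}$ has $\operatorname{Tr}\tilde\sigma YY^\dagger=1$. The unitary $Y=\tilde\sigma^{-\mathrm ik}\tilde\rho^{\mathrm ik}$ has $\operatorname{Tr}\tilde\rho Y^\dagger Y=1$. Thus (3.6) yields
$$
\beta(k)^2:=\sum_m\|\hat\Psi_m(k)\|^2\le\frac{g\pi^2}{\cosh^2\pi k}+\frac{g\pi^2}{\sinh^2\pi k}\le\frac{2g\pi^2}{\sinh^2\pi k},\tag{3.9}
$$
where we take $\beta\ge0$. This bound does not depend on the states or on the reference.

*Uncertainty.* If $r_m,s_m>0$, then $\theta_m^2=\tanh^2((u-u_m)/2)$ with $u_m=\ln(s_m/r_m)$. We have $\tanh^2(v/2)\ge\frac14\sin^2v$ for all real $v$. Indeed, on $[0,\pi/2]$ this follows by integrating $\operatorname{sech}^2(v/2)\ge1-v^2/4\ge\cos v$, and for larger $v$ it follows from monotonicity of $\tanh$. Hence
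$$
\theta_m^2\ge\tfrac1{16}\bigl|1-e^{2\mathrm i(u-u_m)}\bigr|^2 .
$$
If $r_m$ or $s_m$ vanishes, then $\theta_m^2=1$ and the same inequality holds with $u_m=0$. Plancherel's theorem and the reverse triangle inequality give
$$
\begin{aligned}
\sum_m\int\theta_m^2\|\Psi_m\|^2du&\ge\frac1{32\pi}\int\sum_m\bigl\|\hat\Psi_m(k)-e^{-2\mathrm iu_m}\hat\Psi_m(k-2)\bigr\|^2dk\\
&\ge\frac1{32\pi}\int(\beta(k)-\beta(k-2))^2dk .
\end{aligned}
$$
Also $\sum_m\int\|\Psi_m\|^2du=\frac1{2\pi}\int\beta^2dk$. By (3.9), Lemma 3.3 now bounds the right side of (3.8) as claimed. ∎

## 4 Capacities near antidegradability

Take $\mathcal M=\mathcal N^c$. Let $P_{\rm ad}(\mathcal N)$ be the supremum of $P(\mathcal N\otimes\mathcal A)$ over antidegradable helpers $\mathcal A$. We use the known relations
$$
Q\le P\le P_{\rm ad},\qquad\tfrac12\Delta_{\rm ln}\le P_{\rm ad}\le\Delta_{\rm ln},\qquad\tfrac12\Delta_{\rm ln}\le Q_{\rm ss}\le\tfrac12\Delta_D .\tag{4.1}
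$$
For the upper bound on $P_{\rm ad}$, replace one tensor factor at a time and treat the others as a reference, as in [2]. This shows that $\Delta_{\rm ln}$ is subadditive, and it vanishes for antidegradable channels. The lower bound is the half-erasure construction in the proof of [4, Proposition 4.3]. The last pair follows from the formula $Q_{\rm ss}=\frac12\sup[I(V:RB)-I(V:RE)]$ over all states on $VRA$ [6].

The following theorem obtains twisted lifts from a Hamiltonian whose ground space carries two copies of the output.

**Theorem 4.1 (Ground-space criterion).** Let $\mathcal N_0:A\to B$, with $\dim B\ge2$, have positive definite Choi matrix. Let $V:A\to BB'G$ be an isometry whose marginal channels to $B$ and to $B'$ both equal $\mathcal N_0$. Suppose that there are Hermitian operators $h_{BG}$ and $h'_{B'G}$ with
$$
\mathsf H=h_{BG}+h'_{B'G}\succeq0,\qquad\ker\mathsf H=\operatorname{im}V .\tag{4.2}
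$$
Then there are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, every channel with $\|\mathcal N-\mathcal N_0\|_\diamond\le\delta$ satisfies
$$
\max\{Q,P,P_{\rm ad},Q_{\rm ss}\}(\mathcal N)\le\Delta_D(\mathcal N^c,\mathcal N)\le e^{-c/\sqrt\delta}.\tag{4.3}
$$

*Proof.* Put $E=B'G$, $\mathcal M_0=\mathcal N_0^c$ and $\mathfrak B=\mathcal L(B)$. The Choi vector of $V$ has a faithful marginal on $AB$. This has three consequences.

First, every operator on $AB$ acts on this vector like some operator on $E$. For each $O$ on $A$ there is thus an operator $O'$ on $E$ with $O'V=VO$, so $\mathcal M_0^\dagger$ is surjective.

Second, no nonzero map on $AB$ annihilates the vector. Hence $\sum_jF_jVa_j\in\operatorname{im}V$ forces all the vectors $a_j\in A$ to vanish. It follows that $\operatorname{Cov}_{\mathcal N_0}=[V^\dagger F_j(I-VV^\dagger)F_lV]$ is positive definite.

Third, the vector is obtained by applying the square root of the Choi matrix to a fixed maximally entangled vector. The square root is Lipschitz near a positive definite matrix. Therefore $\mathcal N$ has a dilation within $O(\delta)$ of $V$. Let $\mathcal M$ be the resulting complement.

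Rescale so that $\|\mathsf H\|=1/2$, and let $F_j'$ be the copy of $F_j$ on $B'$. Define
$$
H_j^0=F_j',\qquad K_j^0=\mathrm i[h',F_j']=\mathrm i[\mathsf H,F_j'],\qquad\Gamma=\bigl[V^\dagger F_j'\,\mathsf H\,F_l'V\bigr].
$$
The operators $H_j^0,K_j^0$ act on $E$, and $K_j^0V=\mathrm i\mathsf HF_j'V$. They satisfy (3.2) for $(\mathcal M_0,\mathcal N_0)$. The left side of (3.3) equals
$$
\begin{pmatrix}0&-\Gamma\\-\Gamma&[V^\dagger F_j'\mathsf H^2F_l'V]\end{pmatrix}\preceq\begin{pmatrix}0&-\Gamma\\-\Gamma&\Gamma/2\end{pmatrix}.
$$
By (4.2), $\mathsf H$ dominates a positive multiple of $I-VV^\dagger$. The covariance can be computed on either copy of $B$, so $\Gamma$ is positive definite.

For small $\delta$, the map $\mathcal M^\dagger$ has a uniformly bounded right inverse on Hermitian operators. We can therefore change $H_j^0$ and $K_j^0$ by $O(\delta)$ so that (3.2) holds exactly for $(\mathcal M,\mathcal N)$. The left side of (3.3) changes by $O(\delta)$ in norm, so it increases by at most $C_1\delta\,(\Gamma\oplus\Gamma)$ for a constant $C_1$. Thus (3.3) holds with $\varepsilon=C_1\delta$ whenever $C_1\delta\le1/2$. By continuity, $\Gamma\preceq g\operatorname{Cov}_{\mathcal N}$ for a fixed $g$. Theorem 3.2(b) and (4.1) give (4.3), with the prefactor absorbed by decreasing $c$ and $\delta_0$. ∎

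## 5 Examples

The first example shows that the constants in Theorem 3.2 are optimal. The other two apply the ground-space criterion.

### 5.1 The BB84 wiretap pair

The extremal pair compares two pure states with a binary symmetric channel.

**Example 5.1 (An extremal pair).** Let $0<\delta\le1/200$, $a=(1-\delta)/2$ and $b=(1+\delta)/2$. Both channels measure $\mathsf Z$ on the input qubit. On outcome $\pm1$, they prepare
$$
\mathcal M:\ \tfrac12\bigl(I\pm\sqrt a\,\mathsf X+\sqrt b\,\mathsf Z\bigr),\qquad\mathcal N:\ \tfrac12\bigl(I\pm\sqrt b\,\mathsf Z\bigr).
$$
Then $\Delta_{\rm m}\ge\delta$, and there is a $4\delta$-twisted lift of weight $2$.

*Proof.* For the computational-basis encoding, $q_1$ equals $a$ at $E$ and $b$ at $B$. Hence $\Delta_{\rm m}\ge b-a=\delta$.

Let $\mathfrak B$ be the diagonal algebra and $F_1=\mathsf Z$, so that $\operatorname{Cov}_{\mathcal N}=aI$. Take
$$
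H_1=\sqrt{b/a}\;\mathsf X,\qquad K_1=(b/\sqrt a)\,\mathsf Y,\qquad\Gamma=(b^2/a)I .
$$
We have $\mathcal M^\dagger(\mathsf X)=\sqrt a\,\mathsf Z$, $\mathcal M^\dagger(\mathsf Y)=0$ and $\mathcal M^\dagger(\mathsf Z)=\sqrt b\,I$. Thus (3.2) holds, and (3.3) holds with equality for $\varepsilon=\delta/b^2\le4\delta$. Finally, $\Gamma=(b/a)^2\operatorname{Cov}_{\mathcal N}$ and $(b/a)^2\le2$. ∎

This proves Theorem 3.2(c). The pair also describes BB84 under independent bit and phase errors of rate $e$, with $\sqrt b=1-2e$. The one-way key rate is a regularized conditional information advantage [15], so it is at most $\Delta_{\rm ln}$. It is therefore at most $\exp(27-\pi^2/(4\sqrt\delta))$ whenever $\delta=2(1-2e)^2-1$ lies in $(0,1/200]$.

### 5.2 Qubit channels

A channel is antidegradable exactly when its Choi state has a symmetric extension on the output [16]. Chen, Ji, Kribs, Lütkenhaus and Zeng [17] proved that a two-qubit state $\rho_{AB}$ has such an extension exactly when
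$$
\mu(\rho):=\operatorname{Tr}\rho_B^2-\operatorname{Tr}\rho_{AB}^2+4\sqrt{\det\rho_{AB}}\ge0 .\tag{5.1}
$$
Hamiltonians of the form $W_{AB}+W_{AB'}$ also appear in their proof. We use the fact that (5.1) involves only spectra to move such a Hamiltonian from $A$ to a purifying system.

**Theorem 5.2 (Full-rank qubit channels).** The conclusion (4.3) holds around every antidegradable qubit channel $\mathcal N_0$ with positive definite Choi matrix.

*Proof.* Let $\rho_{AB}$ be the Choi state. If $\mu(\rho)>0$, all nearby channels are antidegradable and $\Delta_D=0$. Assume therefore that $\mu(\rho)=0$.

The function $\mu$ is homogeneous, and its derivative in the direction $I$ is $2+2\sqrt{\det\rho}\,\operatorname{Tr}\rho^{-1}>0$. Hence $\rho$ lies on the boundary of the convex cone of extendible positive operators. A supporting hyperplane gives a Hermitian $W\ne0$ with
$$
\operatorname{Tr}W\rho=0,\qquad W_{AB}+W_{AB'}\succeq0 .
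$$
Since $\rho$ is faithful, $W$ is not positive semidefinite. By Lemma B.1, the kernel of $W_{AB}+W_{AB'}$ has dimension at most two and is symmetric in $BB'$. An extension of $\rho$ is supported on this kernel. It therefore has a purification on $ABB'G$ that is symmetric in $BB'$, with $G$ a qubit. Since $\rho_A=I/2$, this purification is the Choi state of an isometry $V:A\to BB'G$ whose two marginal channels equal $\mathcal N_0$.

By purity, $\rho_{GB}$ has the same spectrum as $\rho_{AB'}$. It is therefore faithful and satisfies $\mu(\rho_{GB})=0$. Repeating the argument gives $h$ such that $h_{GB}+h_{GB'}$ is positive semidefinite and has zero expectation in $\rho_{GBB'}$. Its kernel contains the two-dimensional space $\operatorname{im}V$, and Lemma B.1 forces equality. Theorem 4.1 now applies. ∎

The rank assumption cannot be dropped. Amplitude damping with parameter $\gamma<1/2$ has coherent information of order $1/2-\gamma$ on the maximally mixed input.

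### 5.3 Depolarizing channels

Write $\mathcal D_{d,t}(X)=(1-t)X+t\operatorname{Tr}(X)I/d$. Its antidegradability threshold is $t_d=d/(2(d+1))$. For qubits, $p=3t/4$ is the total Pauli error probability. The next theorem gives an upper bound in every dimension and a matching order for qubits.

**Theorem 5.3 (Depolarizing channels near threshold).** For every $d\ge2$, the conclusion (4.3) holds around $\mathcal D_{d,t_d}$. For $d=2$, there are $c_1,c_2>0$ such that, for all $p<1/4$ sufficiently close to $1/4$, both $Q_{\rm ss}$ and $P_{\rm ad}$ lie between
$$
\exp\Bigl(-\frac{c_1}{\sqrt{1-4p}}\Bigr)\qquad\text{and}\qquad\exp\Bigl(-\frac{c_2}{\sqrt{1-4p}}\Bigr).
$$

*Proof.* Let $|\Phi\rangle$ be the standard maximally entangled state, and define isometries
$$
U_1|a\rangle=|a\rangle_B|\Phi\rangle_{B'G},\qquad U_2|a\rangle=|a\rangle_{B'}|\Phi\rangle_{BG}.
$$
They satisfy $U_1^\dagger U_2=I/d$. The isometry $V\propto U_1+U_2$ is the universal cloner [18], and both of its marginal channels equal
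$$
X\longmapsto\frac{(d+2)X+\operatorname{Tr}(X)I}{2(d+1)}=\mathcal D_{d,t_d}(X).
$$
This channel has positive definite Choi matrix. The operator $U_1U_1^\dagger+U_2U_2^\dagger=\Phi_{B'G}+\Phi_{BG}$ has eigenvalues $1+1/d$, $1-1/d$ and $0$. Its top eigenspace is $\operatorname{im}V$. Hence $\mathsf H=(1+1/d)I-\Phi_{BG}-\Phi_{B'G}$ satisfies (4.2), which proves the upper bounds.

For $d=2$, encode a bit in the Bell-diagonal states
$$
\rho_\pm=\tfrac34\Phi^\pm+\tfrac18(\Psi^++\Psi^-)\tag{5.2}
$$
on $RA$. A positive measured-$\chi^2$ gap for this channel is known from [5]. We need its size for a fixed encoding, and Appendix B.2 gives
$$
\Delta_{\rm m}\ge\frac{3(1-4p)(9-8p)}{4(9-4p)}\ge\frac{1-4p}2\qquad(0<p\le1/4).\tag{5.3}
$$
Theorem 3.2(a) and (4.1) give the lower bound. ∎

## 6 Discussion

The complete measured-$\chi^2$ and less-noisy orders are equivalent, but their approximate versions are not related by any power law. Both bounds in (1.3) come from the same frequency scale. Concentrating a filter where the receiver estimates better requires frequencies up to $\pi/(8\sqrt\delta)$ in the worst case. Relative entropy suppresses frequency $k$ by a factor $e^{-2\pi|k|}$.

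Our lower bounds concern assisted capacities. They do not decide whether the unassisted capacities of the depolarizing channel stay positive up to $p=1/4$. Theorem 5.3 shows that, if they do, they decay faster than every power of $1-4p$.

Two further questions remain. We have not identified the constant in the exponent for the depolarizing channel. We also do not know whether (4.3) holds around every antidegradable channel with positive definite Choi matrix. Beyond qubits, the spectral criterion (5.1) is unavailable, and we have verified (4.2) only for depolarizing channels.

## Appendix A. Analytic lemmas

### A.1 Proof of Lemma 2.3

The function $F=F_L$ is entire. For real $v$ and $|y|\le3\pi/2$,
$$
|F(v+\mathrm iy)|=O\bigl(\sqrt L\,e^{L|y|}e^{-v^2/4}\bigr).\tag{A.1}
$$
Integrate $F(z)/(1-e^{u-z})$ around the strip $|\operatorname{Im}z|\le\pi$. The only pole is at $z=u$, so
$$
F(u)=\int_{\mathbb R}\frac{\nu(v)}{1+e^{u-v}}\,dv,\qquad\nu(v)=\frac{F(v-\mathrm i\pi)-F(v+\mathrm i\pi)}{2\pi\mathrm i}.
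$$
The function $\nu$ is real on the real line.

We use the following form of the trapezoidal rule [19, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}v|<a$, tends to zero uniformly there at infinity, and has $L^1$ norm at most $M$ on each horizontal line. Then the rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$.

Take $a=\pi/2$ and $h=1/L$. In this strip $|1+e^{u-v}|\ge1$, so (A.1) gives $M=O(\sqrt L\,e^{3\pi L/2})$ uniformly in $u$. The error is $O(\sqrt L\,e^{(3\pi/2-\pi^2)L})=O(e^{-L})$.

Put $v_j=j/L$, $\lambda_j=e^{v_j}$ and $\tilde c_j=\nu(v_j)/L$. By (A.1), $\sum_j|\tilde c_j|=O(\sqrt L\,e^{\pi L})$. The terms with $|v_j|>5\sqrt L$ contribute $O(\sqrt L\,e^{(\pi-5)L})=O(e^{-L})$. Discarding them leaves $O(L^{3/2})$ terms and proves the lemma. ∎

### A.2 Proof of Lemma 3.3

We use the standard ground-state substitution for a discrete Laplacian. Put $\gamma=\arcsin(2\sqrt\varepsilon)<\pi/10$ and $\ell=\pi/(2\gamma)-4\ge1$. Define
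$$
\xi(k)=\cos\bigl(\gamma\min\{|k|,\ell+2\}\bigr)\ge\sin2\gamma>0 .
$$
Apply $2ab\le ta^2+b^2/t$ with $a=\beta(k)$, $b=\beta(k-2)$ and $t=\xi(k-2)/\xi(k)$. After a shift of the integration variable, this gives
$$
\int(\beta(k)-\beta(k-2))^2dk\ge\int\beta(k)^2\Bigl(2-\frac{\xi(k-2)+\xi(k+2)}{\xi(k)}\Bigr)dk .
$$
For $|k|\le\ell$, the last bracket equals $2-2\cos2\gamma=16\varepsilon$. For $|k|>\ell$, we have $\xi(|k|+2)\le\xi(k)$. The angle-addition formula also gives $\xi(|k|-2)\le\xi(k)+\sin2\gamma\le2\xi(k)$. The bracket is then at least $-1$. The quantity in the lemma is thus at most
$$
\frac{\varepsilon+1/16}{2\pi}\int_{|k|>\ell}\frac{2g\pi^2}{\sinh^2\pi k}\,dk=\frac{4g(\varepsilon+1/16)}{e^{2\pi\ell}-1}\le g\,e^{-1-2\pi\ell}.
$$
Finally, $1/\sin\gamma-1/\gamma<1/10$. Hence $2\pi\ell=\pi^2/\gamma-8\pi\ge\pi^2/(2\sqrt\varepsilon)-1-8\pi$, and $8\pi<26$. ∎

## Appendix B. Calculations for the qubit examples

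### B.1 Three-qubit ground spaces

**Lemma B.1.** Let $W$ be a Hermitian two-qubit operator that is not positive semidefinite, and suppose that $\mathsf W=W_{AB}+W_{AB'}\succeq0$. Then $\ker\mathsf W\subseteq A\otimes\operatorname{Sym}^2\mathbb C^2$ and $\dim\ker\mathsf W\le2$.

*Proof.* Write $W=W_0\otimes I+\sum_{j=1}^3W_j\otimes\mathsf P_j$, and put $W_{\mathbf n}=\sum_jn_jW_j$ for unit vectors $\mathbf n$. Let $\xi$ have Bloch vector $\mathbf n$. Compressing $\mathsf W$ to $A\otimes\xi\otimes\xi$ gives $W_0+W_{\mathbf n}\succeq0$. Hence $-W_0\preceq W_{\mathbf n}\preceq W_0$ for all $\mathbf n$.

If $W_0$ were singular, all $W_j$ would be multiples of one rank-one projection. Then $W$ would be that projection tensored with a positive semidefinite operator, which is excluded. By a congruence on $A$, we may therefore assume $W_0=I$.

The operator $\mathsf W$ commutes with the swap of $B$ and $B'$, and it equals $2I$ on the antisymmetric part. Its kernel lies in the six-dimensional symmetric part. The compression of $\mathsf W$ to $A\otimes\operatorname{span}\{\xi\otimes\xi,\ \xi^\perp\otimes\xi^\perp\}$ is $2(I+W_{\mathbf n})\oplus2(I-W_{\mathbf n})$. If this is invertible for some $\mathbf n$, the symmetric part has rank at least four, as required.

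Otherwise $\det(I+W_{\mathbf n})\det(I-W_{\mathbf n})$ vanishes on the sphere. By analyticity, one factor vanishes identically, and $\mathbf n\mapsto-\mathbf n$ shows that both do. Thus $W_{\mathbf n}^2=I$ for all $\mathbf n$, so the $W_j$ are anticommuting involutions. Up to a unitary on $A$, we get $W=I\pm\sum_{j=1}^3\mathsf P_j\otimes\mathsf P_j$. With the minus sign, $W\succeq0$. With the plus sign, $\mathsf W$ has expectation $-1$ on a singlet of $AB$ tensored with any state of $B'$. Both cases contradict the hypotheses. ∎

### B.2 The estimation gap for depolarizing noise

We evaluate $q_1$ at both outputs of (5.2). Put $\lambda=1-4p/3$. The receiver's states are Bell diagonal, and they differ only on $\Phi^+$ and $\Phi^-$. There the weights are $(2+\lambda)/8\pm3\lambda/8$. Hence
$$
q_1^B=\frac{9\lambda^2}{4(2+\lambda)}=\frac{3(3-4p)^2}{4(9-4p)}.
$$

For the environment, we use the controlled-Pauli reduction found in [20]. Put $p_0=1-p$ and $p_1=p_2=p_3=r=p/3$. Define signs by $\mathsf P_j\mathsf P_k=\chi_{jk}\mathsf P_k\mathsf P_j$. The dilation maps the Bell vector $(I\otimes\mathsf P_k)|\Phi^+\rangle$ to
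$$
\sum_j\chi_{jk}\sqrt{p_j}\,(\mathsf P_j^{\mathsf T}\otimes\mathsf P_k)|\Phi^+\rangle|j\rangle .
$$
A controlled unitary on $RE$, independent of $k$, removes $\mathsf P_j^{\mathsf T}$. It leaves $R$ maximally mixed and $E$ in the pure state $\sum_j\chi_{jk}\sqrt{p_j}|j\rangle$.

In the basis order $(0,3;1,2)$, the average of the two resulting letters is
$$
\tau=T\oplus r\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad T=\begin{pmatrix}p_0&\sqrt{p_0r}/2\\\sqrt{p_0r}/2&r\end{pmatrix}.
$$
Their half-difference is block off-diagonal, with upper block $\frac34\sqrt r\,v\,(1,1)$ for $v=(\sqrt{p_0},\sqrt r)^{\mathsf T}$. The vector $(1,1)^{\mathsf T}$ has eigenvalue $3r/2$ in the second block of $\tau$. Therefore
$$
q_1^E=\frac{9r}2\,v^{\mathsf T}\Bigl(T+\frac{3r}2I\Bigr)^{-1}v=\frac{3r(5p_0+3r)}{3p_0+5r}=\frac{3p(5-4p)}{9-4p}.
$$
Subtracting this from $q_1^B$ gives (5.3). ∎
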